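# Tabulated Local Models for Fast, Interpolating, Lipschitz Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a blend of a few precomputed local models can interpolate its data, be nearly as smooth as the data allows, and be fast to evaluate in high dimensions. Given $n$ points in $\mathbb{R}^d$ with $L$-Lipschitz labels in $\mathbb{R}^{d'}$, and any fixed $\varepsilon>0$, we build in polynomial time an interpolant that is $(1+\varepsilon)L$-Lipschitz on all of $\mathbb{R}^d$. A query averages polylogarithmically many stored values, and takes time $d+d'$ up to polylogarithmic factors. If a large constant replaces $1+\varepsilon$, the space becomes nearly linear. Under the online matrix–vector conjecture, this query time is impossible with Lipschitz constant exactly $L$.

## 1 Introduction

A regression model placed inside a simulation is queried many times, and each query depends on the earlier answers. Such a model should reproduce its training data, change slowly with the query, and be cheap to evaluate. Han, Ye & Phillips (2022) pursue these goals with local kernel ridge regression. They fit small models around a set $M$ of model points. At a query they average the $k$ nearest models with weights proportional to $r_k-r_j$, where $r_j$ is the distance to the $j$th closest model point. They argue that this remains efficient in high dimensions.

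Two obstacles separate this from a guarantee. First, their continuity proof uses the exact $k\ge d+2$ nearest neighbors. In high dimensions the provably fast search methods are approximate, and approximate answers jump as the query moves. Second, their Lipschitz bound depends on how far $M$ is from degenerate, and can greatly exceed the Lipschitz constant of the labels.

This suggests a question. *Can the model points and weights be chosen so that the blend interpolates, has nearly the least possible Lipschitz constant, and is provably fast in every dimension?*

We show that they can, for arbitrary data and vector-valued labels (Theorem 4.4 and Corollary 4.5). The Lipschitz constant grows by any prescribed factor $D>1$. Up to polylogarithmic factors, evaluation takes only the time needed to read the query and write the answer. For $D=1+\varepsilon$ the exponent in the space bound is $O(\varepsilon^{-2}\log(2/\varepsilon))$, as in the classical lookup table for approximate nearest neighbors. The exponent tends to $1$ as $D$ grows. The model points and weights do not depend on the labels, and each local model is a constant.

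The approach is to reduce to dimension $m=O(\log(nd))$ and tabulate a Lipschitz extension on grids. Polynomial space allows grid cells whose diameter is a constant fraction of their distance to the data. Blending over one such grid can inflate slopes by a power of $m$. Averaging over a random shift of the grid, however, gives a convolution, and convolution does not increase a Lipschitz constant. We show that $\mathrm{poly}(m)$ shifts reproduce the derivative of this convolution at all queries simultaneously. The same averaging selects the local scale, so no nearest neighbor is ever computed.

## 2 Background and Related Work

**Setting.** Let $X=\{x_1,\dots,x_n\}\subset\mathbb{R}^d$, with $n\ge2$, be scaled to have smallest distance $1$, and let $\Delta$ be its diameter. Norms are Euclidean. We count operations on a real RAM, using the floor function only to round to a lattice. The notation $\tilde O$ hides a fixed power of $\log_2(nd\log_2 2\Delta)$ and a constant depending on $D$. The letters $c,C$ denote positive absolute constants.

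**Fast Lipschitz extension.** By Kirszbraun (1934), $L$-Lipschitz labels $y_i\in\mathbb{R}^{d'}$ always have an $L$-Lipschitz interpolant. The closest algorithmic work is by Zaichyk et al. (2019). For a query $q$ they find a value within $(1+\varepsilon)L\|q-x_i\|$ of every $y_i$. This takes time $O(nd+\varepsilon^{-2}nd'\log n)$, or $\varepsilon^{-O(d)}d'\log n\log\log n$ after preprocessing.

Gottlieb et al. (2017) approximate real-valued extensions in time exponential in the doubling dimension. Cherapanamjeri & Nelson (2021) compute terminal embeddings in sublinear time. Their guarantee, like that of Zaichyk et al., compares a query with the data and does not compare two queries. We know of no published method that evaluates one globally Lipschitz interpolant, with constant loss, in polynomial space and $\mathrm{poly}(d,d',\log n)$ time.

**Nearest neighbor search.** Dimension reduction followed by a grid table solves $(1+\varepsilon)$-approximate search in space $n^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ (Har-Peled et al., 2012). Under the strong exponential time hypothesis, exact search needs almost linear time even after polynomial preprocessing (Rubinstein, 2018). Abdelkader & Mount (2023) explain why returning an approximate neighbor causes discontinuities. They use partitions of unity to smooth a distance data structure in fixed dimension.

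**Borrowed ideas.** Averaging shifted grids goes back at least to Scott (1985). Flaxman et al. (2005) estimate the gradient of a smoothed function from random values. Johnson & Lindenstrauss (1984) combine dimension reduction with Kirszbraun's theorem.

We also use two standard tools, proved in Appendix B. The first is a form of the convex-analytic proof of Kirszbraun's theorem (Reich & Simons, 2005). The second combines the transform of Ailon & Chazelle (2009) with the splitting into blocks used in search without false negatives (Sankowski & Wygocki, 2017; Wei, 2019).

**Lemma 2.1.** *Finite $L$-Lipschitz data $u_i\mapsto v_i$ between Euclidean spaces has an $L$-Lipschitz extension with values in $\mathrm{conv}\{v_i\}$. Each value is obtained by minimizing an explicit strongly convex function of polynomial size.*

**Lemma 2.2.** *Fix $\sigma\in(0,1]$, and let $N\ge nd$ exceed a constant depending on $\sigma$. In expected polynomial time one can find linear maps $G_1,\dots,G_T:\mathbb{R}^d\to\mathbb{R}^m$, with $m=O(\sigma^{-2}\log N)$ and $mT\le\max\{2d,m^3\}$, such that:*

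1. *$\frac1T\sum_b\|G_bv\|^2=\|v\|^2$ for every $v\in\mathbb{R}^d$;*
2. *each $G_b$ changes all distances in $X$ by factors in $[e^{-\sigma},e^{\sigma}]$;*
3. *$G_1q,\dots,G_Tq$ can be computed together in time $d\cdot\mathrm{poly}(m)$.*

## 3 Tabulated Local Models

### 3.1 Blending in Low Dimension

Let $P=\{u_1,\dots,u_n\}\subset\mathbb{R}^m$ and $F:\mathbb{R}^m\to\mathbb{R}^{d'}$. The parameters are a coarseness $\eta>0$, a number of shifts $B$, and $J$ integer scales $j_0\le j\le j_1$. Let $Q_j=2^j[-\frac12,\frac12]^m$, a cube of diameter $\ell_j=2^j\sqrt m$.

**Kernel weights.** Let $\varphi:\mathbb{R}\to[0,1]$ be the $C^1$ function that is $1$ for $|t|\le\frac12-\frac1{4m}$, is $0$ for $|t|\ge\frac12$, and is cubic in between. Put $w(v)=\prod_i\varphi(v_i)$. Then $\kappa=\int w\ge\frac12$ and $\|\nabla w\|\le Cm^{3/2}$, and $\nabla w$ is $Cm^3$-Lipschitz.

Draw $\theta_1,\dots,\theta_B$ independently and uniformly from $[0,1]^m$. Let $\Lambda_j=\bigcup_s2^j(\mathbb{Z}^m+\theta_s)$. Each $z\in\Lambda_j$ gets the Nadaraya–Watson weight
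$$\pi_{j,z}(q)=\frac{w(2^{-j}(z-q))}{\sum_{z'\in\Lambda_j}w(2^{-j}(z'-q))},\tag{1}$$
which we take to be $0$ if the denominator vanishes. Each of the $B$ lattices has at most one point of positive weight. It lies in $q+Q_j$ and is found by rounding.

**Choosing the scale.** Each scale is used only near $P$, through the $(\eta/\ell_j)$-Lipschitz gate
$$\psi_j(z)=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{\eta}{\ell_j}\,\mathrm{dist}(z,P+Q_j)\Big\}\Big\}.$$
A sorted table stores $\psi_j(z)$ and $F(z)$ for every $z\in\Lambda_j$ with $\psi_j(z)>0$. Define
$$\chi_j=\sum_z\pi_{j,z}\psi_j(z),\qquad \nu_j=\sum_z\pi_{j,z}\psi_j(z)F(z).$$
Finer scales overwrite coarser ones:
$$\mu_{j_1+1}\equiv F(u_1),\qquad \mu_j=\nu_j+(1-\chi_j)\mu_{j+1}.\tag{2}$$
The *blend* of $F$ is $\mathcal B_PF=\mu_{j_0}$. It is a convex combination of stored values, with coefficients that do not depend on $F$.

We call $F$ *$L$-admissible* if it is $L$-Lipschitz, is constant on each cube $u_i+Q_{j_0}$, and has an image of diameter at most $L\ell_{j_1}$.

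### 3.2 Constructing the Full Model

Take the maps of Lemma 2.2 with the least allowed $N$, and let $P_b=G_bX$. Let $j_0$ be the largest integer with $\ell_{j_0}\le\sigma/12$, and $j_1$ the smallest with $\ell_{j_1}\ge\Delta$. Thus $J=O(\log(2\Delta/\sigma))$.

**Lifting back to $\mathbb{R}^d$.** The balls of radius $1/6$ around the points of $P_b$ are disjoint. Let $\Pi_b$ be the identity outside them. Inside the ball centered at $u$, set $\Pi_b(u)=u$ and
$$\Pi_b(u+v)=u+\frac{\max\{0,\|v\|-\sigma/12\}}{1-\sigma/2}\cdot\frac v{\|v\|}.$$
This map is continuous, with Lipschitz constant $(1-\sigma/2)^{-1}\le e^\sigma$. Let $E_b$ be the extension of $G_bx_i\mapsto x_i$ from Lemma 2.1, and put $\Xi_b=E_b\circ\Pi_b$.

The map $\Xi_b:\mathbb{R}^m\to\mathrm{conv}X$ is $e^{2\sigma}$-Lipschitz and equals $x_i$ on $G_bx_i+Q_{j_0}$. Consequently,
$$g\text{ is $L$-Lipschitz on }\mathrm{conv}X\ \Longrightarrow\ g\circ\Xi_b\text{ is $e^{2\sigma}L$-admissible for }P_b.\tag{3}$$

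**Reducing the dimension of a query.** A single $G_b$ can stretch a vector by $\sqrt T$, so it cannot serve for all queries. We use a nonlinear substitute. Let $\Gamma$ be the extension of $x_i\mapsto G_1x_i$ from Lemma 2.1, and set
$$\Phi(q)=\frac1T\sum_{b=1}^T\mathcal B_{P_b}[\Gamma\circ\Xi_b](G_bq).\tag{4}$$

**The model.** For a Lipschitz function $f$ on $\mathrm{conv}X$, define
$$\mu(q)=\mathcal B_{P_1}[f\circ\Xi_1](\Phi(q)).\tag{5}$$
The set $M$ of model points consists of $x_1$ and the lifts $\Xi_1(z)$ of the lattice points tabulated for $P_1$. Then $\mu(q)=\sum_{v\in M}p_v(q)f(v)$, where the weights $p_v\ge0$ sum to $1$. Neither $M$ nor the weights depend on $f$.

### 3.3 Evaluating the Model

A query computes all $G_bq$, and then the $T+1$ blends in (4) and (5). Algorithm 1 evaluates one blend. It uses $W=\lfloor\log_2(4+2\eta)\rfloor$ and the conventions $\chi_{j_0-1}=0$ and $\chi_{j_1+1}=1$.

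**Algorithm 1** Evaluation of $\mathcal B_PF$ at $q$

```
By bisection, find j' in [j0, j1+1] with chi_{j'-1}(q) = 0 < chi_{j'}(q)
value = F(u_1)
for j = min(j'+W, j1) down to max(j'-W, j0) do
    value = nu_j(q) + (1 - chi_j(q)) * value
end for
Return value
```

## 4 Properties of the Model

We need to show that the model:

1. interpolates;
2. has a nearly optimal Lipschitz constant;
3. has small tables and is fast to evaluate.

We prove these for one blend, and then for the composition.

### 4.1 Continuity and Interpolation

Write $\delta(q)=\mathrm{dist}(q,P)$, and let $\partial_e$ be the derivative in a unit direction $e$. For a failure probability $\beta$, set
$$\zeta=\frac{\min\{1,\eta\}}{10},\qquad B=\Big\lceil Cm^4\zeta^{-2}\Big(m\log\frac m\zeta+\log\frac{nJ}\beta\Big)\Big\rceil.\tag{6}$$

**One scale.** The first lemma gives derivative bounds with no dependence on $m$ or $d'$. Its proof is in Appendix A.

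**Lemma 4.1.** *Fix an $L$-Lipschitz $F$. With probability at least $1-\beta$, the following holds for all scales $j$, all $q$ with $\delta(q)\le(2+2/\eta)\ell_j$, and all unit vectors $e$. The denominator in (1) is at least $B/3$, and*
$$|\partial_e\chi_j(q)|\le\frac{2\eta}{\ell_j},\qquad \|\partial_e\nu_j(q)-F(q)\,\partial_e\chi_j(q)\|\le L(\chi_j(q)+\eta).$$

The leading term in the second bound is $L\chi_j$. Each scale therefore contributes slope in proportion to its share of the blend.

**All scales.** We next show that the remaining errors do not accumulate.

**Lemma 4.2.** *Let $F$ be $L$-admissible. On the event of Lemma 4.1, $\mathcal B_PF$ is $C^1$, agrees with $F$ on $P$, and is $(1+9\eta)^2L$-Lipschitz. This remains true if the values stored at points outside $P+Q_{j_0}$ have errors of norm at most $c\eta L\ell_{j_0}/m^2$.*

*Proof.* Every $z\in q+Q_j$ satisfies
$$\delta(q)-\ell_j\le\mathrm{dist}(z,P+Q_j)\le\delta(q).$$
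So $\chi_j(q)=1$ if $\delta(q)\le\ell_j/\eta$. Both $\chi_j(q)$ and $\nu_j(q)$ vanish if $\delta(q)\ge(1+2/\eta)\ell_j$. In particular, $\mu_{j_0}(u_i)$ is an average of values of $F$ on $u_i+Q_{j_0}$, and equals $F(u_i)$.

Fix $q$. Let $j^*$ be the least scale with $\delta(q)<\ell_{j^*}/\eta$, or $j_1+1$ if there is none. Near $q$, the function $\mu_{j^*}$ is either $\nu_{j^*}$, with $\chi_{j^*}\equiv1$, or a constant. Hence $\|\partial_e\mu_{j^*}(q)\|\le(1+\eta)L$.

Call a scale $j<j^*$ *active* if $\delta(q)\le(1+2/\eta)\ell_j$. For every other scale $j<j^*$, we have $\mu_j=\mu_{j+1}$ near $q$. All denominators that matter are positive near $q$, so $\mu_{j_0}$ is $C^1$.

If $j$ is active, minimality of $j^*$ gives $\ell_{j^*}\le2\eta\delta(q)$. Therefore
$$\ell_{j^*}/\ell_j\le4+2\eta.\tag{7}$$
Also $\|\mu_{j+1}(q)-F(q)\|\le L\ell_{j^*}/2$. Indeed, $\mu_{j+1}(q)$ averages values of $F$ at points within $\ell_{j^*}/2$ of $q$. If $j^*=j_1+1$ it may also involve $F(u_1)$, for which admissibility gives the same bound.

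Differentiating (2) gives
$$\partial_e\mu_j=\big(\partial_e\nu_j-F(q)\partial_e\chi_j\big)+\big(F(q)-\mu_{j+1}\big)\partial_e\chi_j+(1-\chi_j)\partial_e\mu_{j+1}.$$
Let $a_j=\max\{1,\|\partial_e\mu_j(q)\|/L\}$. For active $j$, Lemma 4.1 yields
$$a_j\le\chi_j+\eta+\eta\frac{\ell_{j^*}}{\ell_j}+(1-\chi_j)a_{j+1}\le a_{j+1}+2\eta\frac{\ell_{j^*}}{\ell_j}.$$
The ratios are distinct powers of two satisfying (7), so they sum to at most $8+4\eta$. Thus $a_{j_0}\le1+17\eta+8\eta^2$.

Finally, suppose the stored values have errors at most $\xi$. By linearity this adds a blend $\tilde\mu_j$ of the errors, with $\|\tilde\mu_j\|\le\xi$. At each scale that matters, the bound on the denominator gives $\sum_z|\partial_e\pi_{j,z}|\le Cm^2/\ell_j$. By (2), that scale adds at most $2C\xi m^2/\ell_j$ to the norm of the derivative of $\tilde\mu_j$.

The total is $O(\xi m^2/\ell_{j_0})$, which is at most $\eta L$ for the stated $\xi$. Interpolation is unaffected, and $1+18\eta+8\eta^2\le(1+9\eta)^2$. □

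### 4.2 Space and Query Time

**Lemma 4.3.** *The tables of one blend have at most $nJBV$ entries in expectation, where*
$$V=\min\Big\{\big(e^4(1+2/\eta)\big)^m,\ \exp(6m\eta^{-2/3})\Big\}.$$
*On the event of Lemma 4.1, at most $(W+1)B$ weights are nonzero at any query, and Algorithm 1 returns $\mathcal B_PF(q)$ after $O((W+\log J)B)$ lookups.*

*Proof.* Rescale so that $j=0$. The expected number of points of a shifted unit lattice in a set is the volume of that set. Here the set is a union of $n$ translates of $\{z:\mathrm{dist}(z,Q_0)<2\sqrt m/\eta\}$. For any $t>0$, each translate has volume at most
$$e^{4tm/\eta^2}\int e^{-t\,\mathrm{dist}(z,Q_0)^2}dz=e^{4tm/\eta^2}\big(1+\sqrt{\pi/t}\big)^m.$$
The choices $t=\eta^2$ and $t=\eta^{4/3}$ give the two bounds.

By (7), only scales in $[j^*-W,j^*]$ contribute to the blend at $q$. We have $\chi_j(q)=0$ below this interval and $\chi_j(q)=1$ for $j\ge j^*$. Bisection keeps one endpoint where $\chi_j(q)$ vanishes and one where it is positive, so it ends at some $j'$ in this interval. The loop then covers every contributing scale. □

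### 4.3 The Guarantee in High Dimensions

**Theorem 4.4.** *Fix $D>1$. For every $X\subset\mathbb{R}^d$ there are random model points $M\subset\mathrm{conv}X$ and weights $p_v$ with the following property. For each $L$-Lipschitz $f:\mathrm{conv}X\to\mathbb{R}^{d'}$, with probability at least $1-1/n$, the function $\mu=\sum_vp_vf(v)$ satisfies:*

1. *$\mu(x_i)=f(x_i)$ for every $i$;*
2. *$\mu$ is $C^1$ and $DL$-Lipschitz on $\mathbb{R}^d$;*
3. *at every $q$ only $\tilde O(1)$ weights are nonzero, and $\mu(q)$ is computed in time $\tilde O(d+d')$.*

*The expected space is $\tilde O\big((d+d')\,n\,(nd)^\rho\log 2\Delta\big)$, where*
$$\rho=O\big(\varepsilon^{-2}\log(2/\varepsilon)\big)\ \text{ if }D=1+\varepsilon\le2,\qquad \rho=O(D^{-1/6})\ \text{ if }D\ge2.$$

*Proof.* Fix the maps $G_b$ before drawing the shifts, and take $\beta=1/(n(T+1))$ in (6). By (3), each $\Gamma\circ\Xi_b$ is $e^{3\sigma}$-admissible and $f\circ\Xi_1$ is $e^{2\sigma}L$-admissible. With probability at least $1-1/n$, the conclusion of Lemma 4.1 holds for all $T+1$ functions.

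By Lemma 4.2, $\Phi(x_i)=G_1x_i$, and so $\mu(x_i)=f(x_i)$. Put $K=(1+9\eta)^2$. Cauchy–Schwarz and Lemma 2.2(1) give
$$\|\Phi(q)-\Phi(q')\|\le Ke^{3\sigma}\,\frac1T\sum_b\|G_b(q-q')\|\le Ke^{3\sigma}\|q-q'\|.$$
Hence $\mu$ is $C^1$, with Lipschitz constant at most $(1+9\eta)^4e^{5\sigma}L$. We choose the parameters to make this at most $DL$.

- For $D=1+\varepsilon\le2$, take $\eta=\sigma=(\ln D)/41$. The first bound on $V$ gives $V\le N^{O(\varepsilon^{-2}\log(2/\varepsilon))}$.
- For $D\ge10^7$, take $\sigma=1$ and $\eta=D^{1/4}/40$. The second bound gives $V\le N^{O(D^{-1/6})}$.
- For the remaining $D$, use the construction for $D=2$.

In all cases $m$, $B$, $W$ and $\log J$ are $\tilde O(1)$, and $T=\tilde O(d)$. A table has at most $nB(2+4\sqrt m/\eta)^m$ entries, so a lookup takes time $\tilde O(1)$. The $T$ blends in (4) store vectors of length $m$, and the one blend in (5) stores vectors of length $d'$. Lemmas 2.2(3) and 4.3 now give the sparsity, time and space bounds. □

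The successful event concerns all of $\mathbb{R}^d$ at once, so queries may depend on earlier answers. The function $f$ can be any Lipschitz predictor that has already been trained. When only labels are given, we obtain a fast form of Kirszbraun's theorem.

**Corollary 4.5.** *Fix $D>1$, and let $y_1,\dots,y_n\in\mathbb{R}^{d'}$ be $L$-Lipschitz labels on $X$. In expected time $\mathrm{poly}(n,d,d',\log2\Delta)$ one can build a data structure with the space bound of Theorem 4.4. With probability at least $1-1/n$, it evaluates one fixed $DL$-Lipschitz interpolant at every query in time $\tilde O(d+d')$.*

*Proof.* Apply Theorem 4.4 to the extension $f$ from Lemma 2.1. It remains to fill the tables.

List the lattice points near each cube $u_i+Q_j$ one coordinate at a time. Every partial choice within the distance bound can be completed, since each remaining coordinate can be placed inside the cube's interval. So listing takes polynomial time per point. The gates are computed by scanning the data.

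Values on $u_i+Q_{j_0}$ are known exactly. Every other value requires two strongly convex minimizations. Lemma 4.2 allows inverse-polynomial error, which the ellipsoid method achieves in polynomial time. □

### 4.4 Some Loss Is Necessary

The online matrix–vector (OMv) conjecture concerns an $r\times r$ Boolean matrix and $r$ Boolean vectors that arrive one at a time. It asserts that no bounded-error algorithm returns each product before the next vector arrives, in total time $O(r^{3-\alpha})$ for some $\alpha>0$. Allowing polynomial preprocessing of the matrix does not change the conjecture (Henzinger et al., 2015).

**Proposition 4.6.** *Assume the OMv conjecture, and let $\alpha>0$. Consider rational $1$-Lipschitz data with $d=d'=2r$ and $n=2r+1$. No word-RAM data structure with polynomial preprocessing can, with probability at least $2/3$, evaluate a $1$-Lipschitz interpolant at all queries to accuracy $r^{-6}$ in time $O(r^{2-\alpha})$ each.*

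*Proof.* Given $A\in\{0,1\}^{r\times r}$, let
$$S=r^{-4}\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad U=(I+S)(I-S)^{-1}.$$
Then $U$ is rational and orthogonal, and $\|U-I-2S\|\le2\|S\|^2\le2r^{-6}$. Let $X$ consist of $0$ and the standard basis, with labels $y_i=Ux_i$.

For a convex combination $q=\sum\lambda_ix_i$, any $1$-Lipschitz interpolant satisfies
$$\|\mu(q)-Uq\|^2=\sum_i\lambda_i\|\mu(q)-y_i\|^2-\sum_i\lambda_i\|q-x_i\|^2\le0.$$
Given a Boolean vector $v$, query $q=(v/r,0)$. The last $r$ coordinates of the answer are within $3r^{-6}$ of $2r^{-5}Av$. For $r>3$ they determine $Av$, so $r$ such queries would refute the conjecture. □

## 5 Discussion

**Main novelty.** Globally Lipschitz interpolation with vector labels costs about as much as approximate nearest neighbor search by table lookup. It needs no general position assumption, and the number of models consulted depends only polylogarithmically on the dimension.

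**Why new model points.** Han et al. take $M\subset X$, whereas our $M$ is larger than $X$ and random. Suppose fixed weights on $X$ achieved distortion $D$ for all real labels. By Hahn–Banach they would do so for labels in every Banach space. For some finite $X\subset\mathbb{R}^d$ this forces $D\ge cd^{1/4}$ (Mendel & Naor, 2013). Theorem 4.4 avoids this bound by sampling $f$ at points chosen independently of $f$.

**Limitations.** The result is theoretical, and we report no experiments. The polylogarithmic factors are large, and so is $\rho$ when $\varepsilon$ is small. The space has a factor $\log 2\Delta$, and preprocessing is not nearly linear even when the space is. We do not claim that either bound on $\rho$ is optimal. Proposition 4.6 uses high-dimensional labels and says nothing about real-valued ones.

## References

A. Abdelkader and D. Mount. Smooth distance approximation. *ESA*, 2023. arXiv:2308.08791.

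N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.

Y. Cherapanamjeri and J. Nelson. Terminal embeddings in sublinear time. *FOCS*, 2021. arXiv:2110.08691.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer. Efficient regression in metric spaces via approximate Lipschitz extension. *IEEE Trans. Inf. Theory*, 2017.

M. Han, C. Ye, and J. M. Phillips. Local kernel ridge regression for scalable, interpolating, continuous regression. *TMLR*, 2022.

S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: towards removing the curse of dimensionality. *Theory of Computing*, 2012.

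M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.

W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.

M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*, 2013.

S. Reich and S. Simons. Fenchel duality, Fitzpatrick functions and the Kirszbraun–Valentine extension theorem. *Proc. AMS*, 2005.

A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.

P. Sankowski and P. Wygocki. Approximate nearest neighbors search without false negatives for $l_2$ for $c>\sqrt{\log\log n}$. *ISAAC*, 2017.

D. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.*, 1985.

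A. Wei. Optimal Las Vegas approximate near neighbors in $\ell_p$. *SODA*, 2019.

H. Zaichyk, A. Biess, A. Kontorovich, and Y. Makarychev. Efficient Kirszbraun extension with applications to regression. arXiv:1905.11930, 2019.

## A Proof for Continuity at One Scale

*Proof of Lemma 4.1.* Fix a scale, and rescale so that $j=0$ and $L=1$. We drop the index $j$, so $\ell=\sqrt m$. Write $w_z=w(z-q)$, and let $w_z'$ be its derivative with respect to $q$ in direction $e$. Define
$$S(q,e)=\frac1{\kappa B}\sum_{z\in\Lambda}\Big(w_z,\ \ell w_z',\ \psi(z)w_z,\ \ell\psi(z)w_z',\ \psi(z)w_z'\,(F(z)-F(q))\Big).$$
Call the five components $S_1,\dots,S_5$. The last lies in $\mathbb{R}^{d'}$.

**Expectation.** The mean of a sum over a uniformly shifted unit lattice is the corresponding integral. Hence $\mathbb ES_1=1$ and $\mathbb ES_2=0$. Since $\psi$ and $F$ are Lipschitz, integration by parts gives
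$$\mathbb ES_4=\frac\ell\kappa\int w_z\,\partial_e\psi(z)\,dz,\qquad
\mathbb ES_5=\frac1\kappa\int w_z\big[\psi(z)\,\partial_eF(z)+(F(z)-F(q))\,\partial_e\psi(z)\big]dz.$$
We have $|\partial_e\psi|\le\eta/\ell$, and $\|F(z)-F(q)\|\le\ell/2$ wherever $w_z>0$. Therefore
$$|\mathbb ES_4|\le\eta,\qquad\|\mathbb ES_5\|\le\mathbb ES_3+\eta/2.$$

**Uniform concentration.** The vector $S$ is an average of $B$ independent vectors, one for each lattice. Each has norm at most $H=Cm^2$, so $\mathbb E\|S-\mathbb ES\|\le H/\sqrt B$. Changing one shift changes $\|S-\mathbb ES\|$ by at most $2H/B$. McDiarmid's inequality gives, for fixed $(q,e)$,
$$\Pr\Big[\|S-\mathbb ES\|>H(1+\sqrt{2t})/\sqrt B\Big]\le e^{-t}.\tag{8}$$

Each of the $B$ vectors is a $Cm^4$-Lipschitz function of $(q,e)$. Inside each lattice cube this follows from the bounds on $w$, and the vector vanishes on the cube boundaries. So $S$ and $\mathbb ES$ are $Cm^4$-Lipschitz too.

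The relevant queries lie in $n$ balls of radius at most $\ell/\zeta$. The pairs $(q,e)$ therefore have a $c\zeta m^{-4}$-net of size at most $n(m/\zeta)^{Cm}$. Apply (8) with a union bound over this net. With a large enough constant in (6), we get $\|S-\mathbb ES\|\le\zeta/2$ on the net with probability at least $1-\beta/J$. Then $\|S-\mathbb ES\|\le\zeta$ for all relevant $(q,e)$.

**Normalization.** On this event $S_1\ge0.9$, so the denominator $\kappa BS_1$ is at least $B/3$. Since $\chi=S_3/S_1\in[0,1]$, the quotient rule gives
$$\ell\,|\partial_e\chi|=\frac{|S_4-\chi S_2|}{S_1}\le\frac{\eta+2\zeta}{0.9}\le2\eta.$$
It also gives
$$\partial_e\nu-F(q)\partial_e\chi=\frac{S_5}{S_1}-\frac{S_2}{\ell S_1}\sum_z\pi_z\psi(z)(F(z)-F(q)).$$
The last sum has norm at most $\ell/2$, and $\|S_5\|\le S_3+\eta/2+2\zeta$. So the left side has norm at most
$$\chi+\frac{\eta/2+5\zeta/2}{0.9}\le\chi+\eta.$$
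A union bound over the $J$ scales finishes the proof. □

## B Proofs of the Standard Tools

*Proof of Lemma 2.1.* Scale so that $L=1$. Let $E(q)$ be the $b$-component of the minimizer of
$$2\|a-q\|^2+\max_i\big(\|b-v_i\|^2-\|a-u_i\|^2\big).$$
Up to a constant, this is $\|a\|^2+\|b\|^2-4\langle q,a\rangle+h(a,b)$, where $h$ is a maximum of affine functions with gradients $(2u_i,-2v_i)$. The objective is thus strongly convex. Its minimizer satisfies $(4q-2a,-2b)\in\partial h(a,b)$, so $b\in\mathrm{conv}\{v_i\}$.

For two queries, monotonicity of $\partial h$ gives
$$\|b-b'\|^2\le2\langle q-q',a-a'\rangle-\|a-a'\|^2\le\|q-q'\|^2.$$
At $q=u_i$ the objective is at least $\|a-u_i\|^2+\|b-v_i\|^2$. It vanishes at $(u_i,v_i)$ because the data is $1$-Lipschitz. Hence $E(u_i)=v_i$. □

*Proof of Lemma 2.2.* Let $m$ be the least power of two above $C\sigma^{-2}\log N$. Pad with zeros to the least power of two $\bar d\ge\max\{d,m^3\}$. For $N$ large enough, $\bar d\le2N$.

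Apply random signs, the normalized Walsh–Hadamard transform, and a random permutation. Split the coordinates into groups of $m^3$, and apply a uniformly random rotation to each group. Finally, split them into $T=\bar d/m$ blocks of size $m$ and multiply by $\sqrt T$. Every step except the last scaling is an isometry, which proves (1). The cost is $O(\bar d\log\bar d+\bar dm^3)$, which proves (3).

Fix a unit vector. Each of the following statements fails with probability $O(N^{-10})$ for a given coordinate, group or block, given the preceding statements.

- After the Hadamard transform, a squared coordinate is at most $20(\ln N)/\bar d$. This is Hoeffding's inequality.
- A group has squared norm $(1\pm\sigma/3)m^3/\bar d$. Hoeffding's inequality for sampling without replacement bounds the failure probability by $2\exp(-c\sigma^2m^3/\log^2N)$.
- A block carries a $(1\pm\sigma/3)m^{-2}$ share of its group's squared norm. The failure probability is at most $2\exp(-c\sigma^2m)$ (Dasgupta & Gupta, 2003).

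A union bound over the directions $x_i-x_j$ and all coordinates, groups and blocks proves (2) with probability at least $1/2$. We check (2) directly and resample until it holds. □
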